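# The Critical Dimension for Prior Concentration in the Modified Hellinger Distance

Claude

*Autonomous unpublished manuscript*

> Xing (2008) derived almost sure posterior convergence rates from the prior mass of balls in a modified Hellinger distance $H_*$. We determine when the Hellinger geometry of a finite-dimensional model guarantees that such prior mass is available. Suppose that $H(f_\theta,f_{\theta'})$ is comparable to $|\theta-\theta'|^\beta$ on $[0,1]^d$, where $0<\beta\le1$. If $d<6\beta$ or $(d,\beta)=(6,1)$, the model has $H_*$-nets of the same order of cardinality as its Hellinger nets. There is then a prior, supported outside the model on a sample space with one added point, whose posterior converges in $H_*$ at the rate $1/\sqrt n$ in probability. For every other pair $(d,\beta)$ we construct a model in which every prior gives mass zero to all $H_*$-balls around almost every member. For $\beta<1$ and an arbitrary parameter set in the cube, all such models have finite $H_*$-nets if and only if an integral of the Hausdorff $2/3$-entropy converges uniformly over priors. The results extend to Rényi divergences of any order $\lambda>1$, with $2\lambda/(\lambda-1)$ in place of $6$ and $1/\lambda$ in place of $2/3$.

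*AMS Subject Classifications.* 62G20, 62F15, 62B10.

## 1. Introduction

General theorems on posterior convergence rates depend on a lower bound for the integrated likelihood ratio. Ghosal, Ghosh and van der Vaart (2000) and Shen and Wasserman (2001) obtain this bound in probability from the prior mass of Kullback–Leibler neighborhoods. For almost sure convergence, Ghosal et al. (2000) use neighborhoods on which the likelihood ratio is bounded. Xing (2008) enlarged these to balls in a modified Hellinger distance $H_*$, and measured the size of the model by the Hausdorff $\alpha$-entropy of Xing and Ranneby (2008). In the applications of Xing (2008), control of $H_*$ is a separate hypothesis. Theorem 5 there assumes finite $H_*$-nets, and Theorem 7 assumes that $H_*$ is comparable to the Hellinger distance $H$ on a finite-dimensional model.

We ask how far these hypotheses can be replaced by hypotheses on $H$ alone. No pairwise comparison is possible, since $H_*$ is infinite between any two distinct translates of a uniform density. However, a prior need not be supported on the model, and this freedom suffices up to a critical dimension.

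Let $H(f_\theta,f_{\theta'})$ be comparable to $|\theta-\theta'|^\beta$ on $[0,1]^d$. If $d/\beta<6$, there are $H_*$-nets of optimal order, and a suitable prior has a posterior that converges in $H_*$ at the parametric rate. If $d/\beta>6$, there is a model in which no prior satisfies the concentration condition of Xing (2008), at any rate, outside a null set of parameters. When $d/\beta=6$, the answer is positive for $\beta=1$ and negative for $\beta<1$. Thus the order of the Hellinger covering numbers does not decide the critical case.

Behind this threshold is a link between the two tools of Xing (2008). We bound the $H_*$-radius of an arbitrary family by an integral of its Hausdorff $2/3$-entropy under a least favorable prior. For $\beta<1$ the resulting criterion is sharp for every parameter set in the cube. Our negative results concern prior concentration and posterior convergence in $H_*$. They do not assert that convergence in $H$ fails.

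Earlier comparisons between $H$ and stronger divergences use information about likelihood ratios or about the form of the model. Wong and Shen (1995) assume a moment bound on the likelihood ratio, and Kaji (2026) gives necessary and sufficient conditions of this kind for a pair of densities. Jia, Polyanskiy and Wu (2023) treat Gaussian mixtures, and Compton et al. (2026) treat mixtures of finitely many given densities. Haussler and Opper (1997) pass from Hellinger entropy to Kullback–Leibler risk under the assumption that a Rényi radius is finite. Here that finiteness is a conclusion.

The closest result we know that uses the metric alone is the chaining bound of Pisier (1983). It yields an integrable envelope when the square root of the Hellinger covering number is integrable, which in our setting means $d/\beta<2$.

Several classical ideas enter the proofs. A center for a Rényi ball amounts to a change of density in the sense of Maurey (1974), and the critical dimension is that of the Sobolev embedding of $W^{1,2}$ into $L^3$. Our chaining argument is in the style of majorizing measures (Talagrand, 1990). The critical case uses a Carleson estimate for Lipschitz maps of the type found by Dorronsoro (1985), together with a moment bound in the manner of John and Nirenberg (1961).

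Section 2 contains the definitions and main theorems. Section 3 treats priors on nets, the extremal model and particular divergences. The proofs of the theorems are in Section 4.

## 2. Notations and Theorems

Let $\mathbb F$ be the set of all probability densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\mathbb X$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, so that $H(f,g)=\|\sqrt f-\sqrt g\|$. A prior is a Borel probability measure $\Pi$ on $\mathbb F$. For i.i.d. observations $X_1,X_2,\dots$ with density $f$, put

$$R_n(g)=\prod_{i=1}^n\frac{g(X_i)}{f(X_i)},\qquad \Pi_n(A)=\frac{\int_AR_n(g)\,\Pi(dg)}{\int_{\mathbb F}R_n(g)\,\Pi(dg)}.$$

Throughout the paper $\lambda>1$ is fixed, and

$$\alpha=\frac1\lambda,\qquad D_\lambda=\frac{2\lambda}{\lambda-1}=\frac2{1-\alpha},\qquad H_\lambda(f,g)^2=\frac{\int f^\lambda g^{1-\lambda}\,d\mu-1}{2\lambda(\lambda-1)}.$$

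Negative powers of zero are infinite, and $0\cdot\infty=0$. The computation in the proof of Lemma 1 of Xing (2008) shows that

$$H_{3/2}(f,g)^2=\int(\sqrt f-\sqrt g)^2\Big(\frac23\sqrt{\frac fg}+\frac13\Big)d\mu=H_*(f,g)^2 .$$

Thus $H_*$ corresponds to $\lambda=3/2$, $\alpha=2/3$ and $D_\lambda=6$.

Let $W_\varepsilon(f)=\{g\in\mathbb F:H_\lambda(f,g)\le\varepsilon\}$. For $\lambda=3/2$, the prior concentration condition of Xing (2008) reads $\Pi(W_{\varepsilon_n}(f))\ge e^{-cn\varepsilon_n^2}$.

For $\mathcal G\subset\mathbb F$, let $N_\lambda(\varepsilon,\mathcal G)$ be the least cardinality of a subset of $\mathbb F$ that meets $W_\varepsilon(f)$ for every $f\in\mathcal G$. Let $N(\delta,\mathcal G)$ be the least number of open Hellinger balls of radius $\delta$ that cover $\mathcal G$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\lambda$ and on the fixed constants of the model in question.

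The Hausdorff $\alpha$-entropy of Xing and Ranneby (2008) is

$$J_\Pi(\delta,\mathcal G,\alpha)=\log\inf\sum_j\Pi(B_j)^\alpha,$$

where $\{B_j\}$ ranges over the countable coverings of $\mathcal G$ by sets contained in open Hellinger balls of radius $\delta$. It is nonincreasing in $\delta$. If $\Pi$ is carried by $\mathcal G$, then by Hölder's inequality

$$1\le e^{J_\Pi(\delta,\mathcal G,\alpha)}\le N(\delta,\mathcal G)^{1-\alpha}.\tag{2.1}$$

**Definition.** *For $\eta>0$ and nonempty $\mathcal G\subset\mathbb F$, let*

$$S(\eta,\mathcal G)=\sup_\Pi\int_0^\eta\delta\,e^{J_\Pi(\delta,\mathcal G,\alpha)}\,d\delta,$$

*where $\Pi$ ranges over the finitely supported priors on $\mathcal G$.*

Our first theorem makes no assumption on likelihood ratios or supports.

**Theorem 1.** *Suppose that $\mathcal G$ has Hellinger diameter at most $\eta$ and that $S=S(\eta,\mathcal G)$ is finite. Then there is $g\in\mathbb F$ such that*

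$$\sup_{f\in\mathcal G}H_\lambda(f,g)^2\le C\,(S+S^\lambda),$$

*where $C$ depends only on $\lambda$.*

**Corollary 1.** *If $\int_0^1\delta\,N(\delta,\mathcal G)^{1-\alpha}d\delta<\infty$, then $N_\lambda(\varepsilon,\mathcal G)<\infty$ for all $\varepsilon>0$. If $N(\delta,\mathcal G)=O(\delta^{-D})$ for some $D<D_\lambda$, then $\log N_\lambda(\varepsilon,\mathcal G)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Split $\mathcal G$ into $N(\eta/2,\mathcal G)$ pieces of diameter at most $\eta$. By (2.1), each piece has $S\le\int_0^\eta\delta N(\delta,\mathcal G)^{1-\alpha}d\delta$. This tends to zero with $\eta$, and in the second case it is $O(\eta^{2-2D/D_\lambda})$. Apply Theorem 1 to each piece. ∎

We now take the finite-dimensional models of Xing (2008, Section 3.4), with the hypothesis on $H_*$ removed. Let $0<\beta\le1$ and let $\Theta\subset[0,1]^d$ be nonempty. A *$\beta$-model over $\Theta$* is a family $\mathcal G=\{f_\theta:\theta\in\Theta\}$, on any sample space, such that

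$$a_1|\theta-\theta'|^\beta\le H(f_\theta,f_{\theta'})\le a_2|\theta-\theta'|^\beta\qquad(\theta,\theta'\in\Theta)\tag{2.2}$$

for some $a_1,a_2>0$. We write $F_\theta^\infty$ and $E_\theta$ for probability and expectation when the observations have density $f_\theta$. For $\beta<1$ the Hausdorff $\alpha$-entropy gives an exact criterion.

**Theorem 2.** *Let $0<\beta<1$ and let $\Theta\subset[0,1]^d$ be nonempty. The following are equivalent.*

1. *$S(\eta,\mathcal G)\to0$ as $\eta\to0$ for one, and then for every, $\beta$-model $\mathcal G$ over $\Theta$.*
2. *Every $\beta$-model $\mathcal G$ over $\Theta$ has $N_\lambda(\varepsilon,\mathcal G)<\infty$ for all $\varepsilon>0$.*
3. *For every $\beta$-model over $\Theta$ there is a prior with $\inf_\theta\Pi(W_\varepsilon(f_\theta))>0$ for all $\varepsilon>0$.*

For the full cube we can include $\beta=1$ and obtain rates. The relevant condition is

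$$\frac d\beta<D_\lambda,\qquad\text{or}\qquad \beta=1\ \text{ and }\ d=D_\lambda.\tag{C}$$

In the next theorem we add to $\mathbb X$ one point $\partial$, with $\mu(\{\partial\})=1$ and $f_\theta(\partial)=0$ for all $\theta$. This does not change the distribution of the observations.

**Theorem 3.** *Let $\mathcal G$ be a $\beta$-model over $[0,1]^d$, and assume* (C). *Then $N_\lambda(\varepsilon,\mathcal G)\asymp\varepsilon^{-d/\beta}$ for $0<\varepsilon\le1$. Moreover, there is a discrete prior $\Pi$ on the densities on $\mathbb X\cup\{\partial\}$, not depending on $n$, with the following properties.*

1. *For some $c>0$, $\Pi(W_\varepsilon(f_\theta))\ge\varepsilon^{c}$ for all $\theta$ and all $0<\varepsilon\le1/2$.*
2. *For every $r_n\to\infty$, $\Pi_n\big(g:H_\lambda(f_\theta,g)\ge r_n/\sqrt n\big)\to0$ in $F^\infty_\theta$-probability, uniformly in $\theta$.*
3. *For every $\theta$, $\Pi_n\big(g:H_\lambda(f_\theta,g)\ge\sqrt{(\log n)/n}\big)\to0$ $F_\theta^\infty$-almost surely.*

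For $\lambda=3/2$, assertion (3) is the rate in Theorem 7 of Xing (2008). It is obtained here in the distance $H_*$, for a specially chosen prior, with no hypothesis on $H_*$. The next theorem shows that (C) cannot be weakened.

**Theorem 4.** *Let $0<\beta\le1$ and suppose that* (C) *fails. There is a $\beta$-model over $[0,1]^d$ such that, for every prior $\Pi$ and Lebesgue almost every $\theta$,*

$$\Pi\big(g:H_\lambda(f_\theta,g)<\infty\big)=0\qquad\text{and}\qquad E_\theta\Big(\int R_n\,d\Pi\Big)^{1-\lambda}=\infty\quad\text{for all }n\ge1 .$$

*This remains true if the sample space is enlarged.*

Lemma 1 of Xing (2008) is proved by bounding the moment of order $-1/2$ of the integrated likelihood ratio. In the model of Theorem 4 with $\lambda=3/2$, that moment is itself infinite, so no other choice of neighborhoods can bound it.

## 3. Illustrations

### 3.1. Priors based on uniform distributions

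Take $\lambda=3/2$, and let $\mathcal G$ be any family with $N(\delta,\mathcal G)=O(\delta^{-D})$ for some $D<6$. By Corollary 1 there are $A>0$ and, for each $j\ge1$, an $H_*$-net of radius $2^{-j}$ with at most $2^{Aj}$ points. Give each point of the $j$th net a mass proportional to $2^{-(2A+2)j}$.

The resulting prior is a mixture of uniform distributions on finite sets. The square roots of its masses are summable, so $J_\Pi(\delta,\mathbb F,1/2)$ is bounded in $\delta$. Also $\Pi(W_\varepsilon(f))\ge\varepsilon^c$ for some $c$, all $f\in\mathcal G$ and all $\varepsilon\le1/2$.

Corollary 1 of Xing (2008), with entropy exponent $1/2$, gives the almost sure Hellinger rate $\varepsilon_n$ when

$$J_\Pi(\varepsilon_n,\mathbb F,1/2)\le c_1n\varepsilon_n^2,\qquad\sum_ne^{-c_2n\varepsilon_n^2}<\infty,\qquad\Pi(W_{\varepsilon_n}(f))\ge e^{-c_3n\varepsilon_n^2}.$$

These conditions hold with $\varepsilon_n=\sqrt{(\log n)/n}$. Below dimension six, the method therefore needs only a bound on Hellinger covering numbers.

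### 3.2. A Cauchy location model

Let $\mathbb X=\{0,1,2,\dots\}\times\mathbb R^d$, with the product of counting and Lebesgue measure, and let $q(y)=\prod_{i=1}^d\{\pi(1+y_i^2)\}^{-1}$. Put

$$f_\theta(k,y)=p_k\,2^{kd}q\big(2^k(y-\theta)\big),\qquad p_k\propto\begin{cases}4^{-k\beta},&\beta<1,\\ 4^{-k}(k+1)^{-2},&\beta=1,\end{cases}\tag{3.1}$$

where $\sum p_k=1$. One observes $\theta$ with a Cauchy error, together with the random scale $2^{-k}$ of that error. This is the extremal model in Theorems 2 and 4.

The location family of $q$ is identifiable and has finite, nonsingular Fisher information, and $H(q,q(\cdot-t))^2\to2$ as $|t|\to\infty$. Hence $H(q,q(\cdot-t))^2\asymp\min(1,|t|^2)$. For $\theta,\theta'\in[0,1]^d$ it follows that

$$H(f_\theta,f_{\theta'})^2\asymp\sum_kp_k\min(1,4^k|\theta-\theta'|^2)\asymp|\theta-\theta'|^{2\beta}.$$

So (3.1) is a $\beta$-model over every subset of the cube.

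Let $K$ and $V$ denote the first and second moments of the log likelihood ratio. We have $|\log\{q(y)/q(y-t)\}|\le2d\log(1+|t|)$, and $K\lesssim V$ when the log likelihood ratio is bounded by a constant. Therefore

$$K(f_\theta,f_{\theta'})+V(f_\theta,f_{\theta'})\lesssim\sum_kp_k\log^2(1+2^k|\theta-\theta'|)\lesssim|\theta-\theta'|^{2\beta}.$$

In every dimension, the uniform prior on $\theta$ thus gives mass at least of order $\varepsilon^{d/\beta}$ to the neighborhoods $\{K<\varepsilon^2,\ V<\varepsilon^2\}$ used for convergence in probability.

The conditions used for almost sure convergence behave differently. Take $\beta=1$ and $d\ge3$. Theorem 4 with $\lambda=4$ shows that every prior gives mass zero to $\{g:\|f_\theta/g\|_\infty<\infty\}$ for almost every $\theta$. The bounded likelihood ratio condition of Ghosal et al. (2000) then fails. The $H_*$ condition can be met at every $\theta$ when $3\le d\le6$, by Theorem 3. When $d\ge7$ it fails for every prior at almost every $\theta$, by Theorem 4.

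### 3.3. Finite-dimensional models and particular divergences

Call a divergence *attainable for $(d,\beta)$* if every $\beta$-model over $[0,1]^d$ admits a prior on the densities on $\mathbb X\cup\{\partial\}$ whose posterior is consistent in that divergence, in probability, at every $\theta$. The true density is always the first argument.

**Corollary 2.** *The divergence $H_*^2$ is attainable exactly when $d<6\beta$ or $(d,\beta)=(6,1)$. The $\chi^2$-divergence is attainable exactly when $d<4\beta$ or $(d,\beta)=(4,1)$. The Kullback–Leibler divergence is attainable for all $(d,\beta)$. In each attainable case, the prior can be chosen to give the rate $1/n$ in probability.*

*Proof.* For the first two statements apply Theorems 3 and 4 with $\lambda=3/2$ and $\lambda=2$, noting that $\chi^2=4H_2^2$ and $\Pi_n\ll\Pi$. For the third, choose $\lambda$ so close to $1$ that $d/\beta<D_\lambda$. Jensen's inequality gives $K\le2\lambda H_\lambda^2$. ∎

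## 4. Lemmas and Proofs

We begin with three elementary lemmas. Equivalences like the first appear in Kaji (2026). Put

$$T(f,g)=\int_{\{f>16g\}}f^\lambda g^{1-\lambda}\,d\mu .$$

**Lemma 1.** *For all $f,g\in\mathbb F$, $H_\lambda(f,g)^2\asymp H(f,g)^2+T(f,g)$.*

*Proof.* Both sides are infinite if $\mu(f>0,\,g=0)>0$. Otherwise

$$2\lambda(\lambda-1)H_\lambda(f,g)^2=\int_{\{g>0\}} g\,\psi\big(\sqrt{f/g}\big)\,d\mu,\qquad\psi(z)=z^{2\lambda}-\lambda z^2+\lambda-1 .$$

The function $\psi$ is positive on $[0,\infty)$ except for a zero of order two at $z=1$. Hence $\psi(z)\asymp(z-1)^2$ on $[0,4]$, and $\psi(z)\asymp z^{2\lambda}\ge(z-1)^2$ on $(4,\infty)$. ∎

The second lemma adapts the construction in Xing (2008, Section 3.2), where $G$ is a constant.

**Lemma 2.** *Let $v\in\mathbb F$ and $0\le G\in L^2(\mu)$. There is $g\in\mathbb F$ such that, for every $f\in\mathbb F$,*

$$H_\lambda(f,g)^2\lesssim(1+\|G\|)^{2\lambda-2}\big(\|G\|^2+I(f)\big),\qquad I(f)=\int|\sqrt f-\sqrt v|^{2\lambda}G^{2-2\lambda}\,d\mu .$$

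*Proof.* Put $\kappa=1+\|G\|$, $w=\sqrt v+G/\kappa$ and $g=w^2/\|w\|^2$. Then $1\le\|w\|\le1+\|G\|/\kappa\le2$, and $H(v,g)\le2\|G\|$. The inequality $y^2\le G^2+y^{2\lambda}G^{2-2\lambda}$ for $y\ge0$ gives $H(f,v)^2\le\|G\|^2+I(f)$. Hence $H(f,g)^2\lesssim\|G\|^2+I(f)$.

On $\{f>16g\}$ we have $\sqrt f>2w\ge2\sqrt v$, so that $\sqrt f\le2|\sqrt f-\sqrt v|$. Also $\sqrt g\ge G/(2\kappa)$. Thus $T(f,g)\le2^{2\lambda}(2\kappa)^{2\lambda-2}I(f)$, and Lemma 1 applies. ∎

The third lemma is a discrete version of the splitting argument of Hedberg (1972).

**Lemma 3.** *Let $B_k>0$ satisfy $B_j\le\kappa\rho^{k-j}B_k$ for $0\le j\le k$, where $0<\rho<1$. If $G\ge0$ and $0\le y_k\le B_kG$ for all $k$, then*

$$\Big(\sum_ky_k\Big)^{2\lambda}G^{2-2\lambda}\le C(\lambda,\kappa,\rho)\sum_ky_k^2B_k^{2\lambda-2}.$$

*Proof.* By homogeneity and monotone convergence we may assume that $G=1$, that there are finitely many terms, and that $y=\sum y_k>0$. Let $m$ be the first index with $y_0+\dots+y_m\ge y/2$. Then $y/2\le\sum_{j\le m}B_j\le CB_m$ and $\sum_{k\ge m}y_k\ge y/2$. By the Cauchy–Schwarz inequality,

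$$\frac{y^2}4\le\Big(\sum_ky_k^2B_k^{2\lambda-2}\Big)\sum_{k\ge m}B_k^{2-2\lambda}.$$

The last sum is at most $CB_m^{2-2\lambda}\le C'y^{2-2\lambda}$. ∎

We also use the minimax theorem for Rényi capacity (Nakiboğlu, 2019, Theorem 1). In our notation it says that, for every nonempty $\mathcal G\subset\mathbb F$,

$$\inf_{g\in\mathbb F}\,\sup_{f\in\mathcal G}H_\lambda(f,g)^2=\sup_\Pi\,\inf_{g\in\mathbb F}\int H_\lambda(f,g)^2\,\Pi(df),\tag{4.1}$$

where $\Pi$ ranges over the finitely supported priors on $\mathcal G$. The cited theorem allows any probability measure as center. Removing its $\mu$-singular part and renormalizing does not increase a finite divergence, so densities suffice.

*Proof of Theorem 1.* Fix a prior $\Pi$ with finite support $U\subset\mathcal G$. By (4.1), it is enough to find $g$ with $\int H_\lambda(f,g)^2\,\Pi(df)\lesssim S+S^\lambda$.

Put $\delta_k=\eta4^{-k}$ and $\mathcal P_0=\{U\}$. For $k\ge1$ choose a partition $\mathcal P_k$ of $U$ into nonempty cells of diameter at most $2\delta_k$ such that

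$$\sum_{P\in\mathcal P_k}\Pi(P)^\alpha\le2e^{J_\Pi(\delta_k,\mathcal G,\alpha)}.$$

The partitions need not be nested, and cells of different levels are regarded as distinct. Since $J_\Pi$ is nonincreasing in $\delta$,

$$\sum_{k\ge0}\delta_k^2\sum_{P\in\mathcal P_k}\Pi(P)^\alpha\lesssim S.\tag{4.2}$$

Choose $M$ so large that $\mathcal P_M$ consists of singletons, and choose a point $f_P$ in each cell $P$. For $P\in\mathcal P_k$ with $k\ge1$, consider the cells of $\mathcal P_{k-1}$ whose chosen points lie within distance $3\delta_{k-1}$ of $f_P$. The cell containing $f_P$ is one of them. Let the *parent* $P'$ be one of these cells with the greatest prior mass. Put

$$a_P=\big|\sqrt{f_P}-\sqrt{f_{P'}}\big|,\qquad G^2=\sum_{k=1}^M\sum_{P\in\mathcal P_k}\Pi(P)^\alpha a_P^2 .$$

For $P\in\mathcal P_k$ we have $\|a_P\|\le12\delta_k$, so (4.2) gives $\|G\|^2\lesssim S$.

Fix $f\in U$. Define a chain by $P_M=\{f\}$ and $P_{k-1}=P_k'$, and let $P_k(f)$ be the cell of $\mathcal P_k$ that contains $f$. For $1\le k\le M$,

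$$H(f,f_{P_k})\le\sum_{i\ge k}3\delta_i=\delta_{k-1},\qquad\text{so}\qquad H\big(f_{P_k},f_{P_{k-1}(f)}\big)\le3\delta_{k-1}.$$

Thus $P_{k-1}(f)$ was a candidate for the parent of $P_k$. It follows that $\Pi(P_k)\ge\Pi(P_k(f))$ for all $k\le M$.

Define $B_k>0$ by

$$B_k^{2\lambda-2}=\sum_{j=0}^k2^{k-j}\,\Pi(P_j(f))^{\alpha-1}.$$

Then $B_{k+1}^{2\lambda-2}\ge2B_k^{2\lambda-2}$. Since $\alpha(\lambda-1)=1-\alpha$, we also have

$$a_{P_k}\le\Pi(P_k)^{-\alpha/2}G\le\Pi(P_k(f))^{-\alpha/2}G\le B_kG .$$

Let $v$ be the chosen point of the cell of level $0$. Then $|\sqrt f-\sqrt v|\le\sum_{k=1}^Ma_{P_k}$. Applying Lemma 3 at each point of $\mathbb X$ and integrating, we get

$$I(f)\lesssim\sum_{k=1}^M\delta_k^2B_k^{2\lambda-2}\lesssim\sum_{j=0}^M\delta_j^2\,\Pi(P_j(f))^{\alpha-1}.$$

By (4.2), $\int I(f)\,\Pi(df)\lesssim S$. The density $g$ of Lemma 2 therefore satisfies

$$\int H_\lambda(f,g)^2\,\Pi(df)\lesssim(1+S)^{\lambda-1}S\lesssim S+S^\lambda.\qquad∎$$

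From now on $\mathcal D_k$, $k\ge0$, are the nested partitions of $[0,1]^d$ into dyadic cubes of side $2^{-k}$. The cube of $\mathcal D_k$ containing $\theta$ is $Q_k(\theta)$, and $|Q|$ is the volume of $Q$. Both lower bounds rest on the next lemma.

**Lemma 4.** *Let $f_\theta$ be given by* (3.1), *and put $\Gamma_Q=\{k\}\times Q$ for $Q\in\mathcal D_k$. Let $\Lambda$ be a prior with mean density $h=\int g\,\Lambda(dg)$, and suppose that $\Lambda(W_\varepsilon(f_\theta))\ge m>0$. Then for any $k_0\ge0$ and any numbers $0<z_k\le1$,*

$$\sum_{k\ge k_0}p_kz_k^{\alpha-1}\lesssim\varepsilon^2+\frac1m\sum_{k\ge k_0}\frac1{z_k}\int_{\Gamma_{Q_k(\theta)}}h\,d\mu .$$

*Proof.* Let $g$ be the mean density of $\Lambda$ conditioned on $W_\varepsilon(f_\theta)$. Then $g\le h/m$. By Jensen's inequality $H_\lambda(f_\theta,g)\le\varepsilon$, so Lemma 1 gives $T(f_\theta,g)\lesssim\varepsilon^2$.

For $t\ge16$, the two cases $f_\theta>tg$ and $f_\theta\le tg$ show that

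$$t^{\lambda-1}f_\theta\le f_\theta^\lambda g^{1-\lambda}\,1_{\{f_\theta>16g\}}+t^\lambda g .$$

Integrate this over $\Gamma_{Q_k(\theta)}$ with $t=16z_k^{-\alpha}$. On that set $2^k(y-\theta)\in[-1,1]^d$, so the integral of $f_\theta$ over it is at least $(2\pi)^{-d}p_k$. The sets are disjoint for different $k$, and summing over $k\ge k_0$ gives the assertion. ∎

*Proof of Theorem 2.* Any two $\beta$-models over $\Theta$ are bi-Lipschitz equivalent. A covering of one at radius $\delta$ therefore gives a covering of the other at radius $C\delta$, with the same prior masses. Hence condition (1) does not depend on the model.

Assume (1). A $\beta$-model $\mathcal G$ splits into finitely many pieces of diameter at most $\eta$, and each piece has $S\le S(\eta,\mathcal G)$. Theorem 1 then gives (2). Assume (2). A mixture, with positive weights, of the uniform distributions on nets of radii $1,1/2,1/3,\dots$ satisfies (3).

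Finally assume (3), and let $\Lambda$ be the prior it provides for the model (3.1). Let $h$ be the mean density of $\Lambda$. Fix $\varepsilon>0$ and put $m=\inf_\theta\Lambda(W_\varepsilon(f_\theta))>0$. Let $\Pi$ be any finitely supported prior on the model, identified with a measure on $\Theta$. For $\theta$ in its support apply Lemma 4 with $z_k=\Pi(Q_k(\theta))$. Integration with respect to $\Pi$ gives

$$\sum_{k\ge k_0}4^{-k\beta}\sum_{Q\in\mathcal D_k}\Pi(Q)^\alpha\lesssim\varepsilon^2+\frac1m\int_{\{k\ge k_0\}\times\mathbb R^d}h\,d\mu .\tag{4.3}$$

Put $\eta_k=a_2(\sqrt d\,2^{-k})^\beta$. For $\delta>\eta_k$ the cubes of $\mathcal D_k$ give an admissible covering, so

$$e^{J_\Pi(\delta,\mathcal G,\alpha)}\le\sum_{Q\in\mathcal D_k}\Pi(Q)^\alpha .$$

Consequently $\int_0^{\eta_{k_0}}\delta\,e^{J_\Pi(\delta,\mathcal G,\alpha)}d\delta$ is at most a constant times the left side of (4.3). The right side does not depend on $\Pi$, and its last term tends to zero as $k_0\to\infty$. Hence $\limsup_{\eta\to0}S(\eta,\mathcal G)\lesssim\varepsilon^2$. Since $\varepsilon$ is arbitrary, (1) follows. ∎

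The integral in Theorem 1 diverges when $d/\beta=D_\lambda$, because every scale contributes the same amount. For a Lipschitz map, however, the departures from linearity at different scales are square summable on average. The next lemma turns this into a bound at every parameter value.

**Lemma 5.** *Let $d\ge3$ and $\lambda=d/(d-2)$. Suppose that $H(f_\theta,f_{\theta'})\le L|\theta-\theta'|$ on $[0,1]^d$ with $L>0$, and let $v$ be one of the densities $f_\theta$. There is $0\le G\in L^2(\mu)$ such that*

$$\|G\|^2+\sup_{\theta\in[0,1]^d}\int|\sqrt{f_\theta}-\sqrt v|^{2\lambda}G^{2-2\lambda}\,d\mu\le C(d)\,L^2 .$$

*Proof.* Extend $\theta\mapsto f_\theta$ to $\mathbb R^d$ by the nearest point projection onto the cube, and put $u(t)=(\sqrt{f_t}-\sqrt v)/L$. This is a $1$-Lipschitz map into $L^2(\mu)$ with $\|u(t)\|\le\sqrt d$. We use a jointly measurable version $u(t,x)$. For a cube $Q$, let $aQ$ be the concentric cube with $a$ times its side length.

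*Step 1: decomposition.* Let $\varphi_k$ be the uniform probability density on $[-2^{-k-1},2^{-k-1}]^d$, and put $\Delta_k=(\varphi_{k+1}-\varphi_k)*u$. Then $\|\Delta_k(t)\|\lesssim2^{-k}$. Since $\varphi_k*\varphi_k*u(\theta)\to u(\theta)$,

$$u(\theta)=\varphi_0*\varphi_0*u(\theta)+\sum_{k\ge0}(\varphi_{k+1}+\varphi_k)*\Delta_k(\theta),$$

with absolute convergence in $L^2(\mu)$. Define

$$A(x)=\int_{[-1,2]^d}|u(t,x)|\,dt,\qquad A_Q(x)=\Big(\frac1{|Q|}\int_{3Q}\Delta_k(t,x)^2\,dt\Big)^{1/2}\quad(Q\in\mathcal D_k).$$

Then $\|A\|\lesssim1$. By the Cauchy–Schwarz inequality, for each $\theta\in[0,1]^d$,

$$|u(\theta)|\lesssim A+\sum_{k\ge0}A_{Q_k(\theta)}\qquad\mu\text{-almost everywhere}.\tag{4.4}$$

*Step 2: a Carleson estimate.* For $Q\in\mathcal D_k$ put $c_Q=4^k\|A_Q\|^2$, so that $c_Q\lesssim1$. We claim that for every dyadic cube $P$,

$$\sum_{Q\subset P}c_Q|Q|\le C_0|P|,\tag{4.5}$$

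where the sum is over the dyadic subcubes of $P$, including $P$ itself, and $C_0$ depends only on $d$.

Let $P\in\mathcal D_m$ have center $t_P$. At each level the cubes $3Q$ have bounded overlap, so the left side of (4.5) is at most

$$3^d\sum_{k\ge m}4^k\int_{3P}\|\Delta_k(t)\|^2dt .$$

Take a cutoff $0\le\chi\le1$ that equals $1$ on $4P$, vanishes outside $5P$ and has Lipschitz constant $O(2^m)$. Replacing $u$ by $\tilde u=\chi\,(u-u(t_P))$ does not change $\Delta_k$ on $3P$ for $k\ge m$. The map $\tilde u$ has Lipschitz constant $O(1)$ and is supported in $5P$.

Let $\Phi$ be the Fourier transform of $\tilde u$. Plancherel's theorem for Hilbert space valued functions, applied to the difference quotients of $\tilde u$, and Fatou's lemma give

$$\int|\xi|^2\|\Phi(\xi)\|^2d\xi\lesssim|P| .$$

The kernels $\varphi_k$ are even, so $|\hat\varphi_{k+1}(\xi)-\hat\varphi_k(\xi)|\lesssim\min(1,4^{-k}|\xi|^2)$. Hence

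$$\sum_{k\ge0}4^k|\hat\varphi_{k+1}(\xi)-\hat\varphi_k(\xi)|^2\lesssim|\xi|^2 .$$

A second application of Plancherel's theorem proves (4.5).

*Step 3: the weight.* Put $s_Q=1+\sum_{P\supset Q}c_P$, where the sum is over the dyadic ancestors of $Q$, including $Q$. For a positive integer $r$,

$$(s_Q-1)^r\le r!\sum_{P_1\supset\dots\supset P_r\supset Q}c_{P_1}\cdots c_{P_r}.$$

Multiply by $c_Q|Q|$ and sum successively over $Q,P_r,\dots,P_1$, using (4.5) each time. This gives

$$\sum_Q(s_Q-1)^rc_Q|Q|\le r!\,C_0^{r+1}.$$

Define

$$G_1^2=\sum_{k\ge0}\sum_{Q\in\mathcal D_k}(2^{-k}s_Q)^{d-2}A_Q^2 .$$

By (4.5) and the last bound with $r=d-2$, we have $\|G_1\|^2=\sum_Qs_Q^{d-2}c_Q|Q|\lesssim1$.

*Step 4: the bound at a fixed $\theta$.* Write $c_k$ and $s_k$ for the values of $c_Q$ and $s_Q$ at $Q=Q_k(\theta)$, and put $s_{-1}=1$. Let $B_k=(2^k/s_k)^{(d-2)/2}$. Then $A_{Q_k(\theta)}\le B_kG_1$. For $j\le k$ we have $s_k/s_j\le1+C(k-j)$, so the $B_k$ satisfy the hypothesis of Lemma 3 with constants depending only on $d$. Since $(d-2)(\lambda-1)=2$, we have $B_k^{2\lambda-2}=4^k/s_k^2$. Lemma 3 now gives

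$$\int\Big(\sum_kA_{Q_k(\theta)}\Big)^{2\lambda}G_1^{2-2\lambda}d\mu\lesssim\sum_{k\ge0}\frac{c_k}{s_k^2}\le\sum_{k\ge0}\Big(\frac1{s_{k-1}}-\frac1{s_k}\Big)\le1 .$$

In view of (4.4), the function $G=L(A+G_1)$ has the required properties. ∎

*Proof of Theorem 3.* Extend $\theta\mapsto f_\theta$ to $\mathbb R^d$ by projection onto the cube. The upper bound in (2.2) is preserved.

*Step 1: nets.* We show that for every cube $P\subset\mathbb R^d$ of side $\ell\le2$ there is a density $h_P$ on $\mathbb X$ with

$$\sup_{\theta\in P}H_\lambda(f_\theta,h_P)\lesssim\ell^\beta .\tag{4.6}$$

Suppose first that $d/\beta<D_\lambda$. The family $\{f_\theta:\theta\in P\}$ has diameter at most $\eta=a_2(\sqrt d\,\ell)^\beta$, and its covering numbers are $O((\eta/\delta)^{d/\beta})$ for $\delta\le\eta$. Since $(1-\alpha)d/\beta<2$, inequality (2.1) gives $S\lesssim\eta^2$, and Theorem 1 yields (4.6).

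Suppose next that $\beta=1$ and $d=D_\lambda$. Then $d\ge3$ and $\lambda=d/(d-2)$. Rescale $P$ to the unit cube, apply Lemma 5 with $L=a_2\ell$, and then apply Lemma 2. This again gives (4.6).

Subdividing $[0,1]^d$ into equal cubes, we get $N_\lambda(\varepsilon,\mathcal G)\lesssim\varepsilon^{-d/\beta}$. The reverse inequality follows from $H\lesssim H_\lambda$ and (2.2).

*Step 2: the atoms of the prior.* Put $\varepsilon_j=2^{-j\beta}$, and let $Q\in\mathcal D_j$ have center $\theta_Q$. For $0\le m\le j$, let $h_{Q,m}$ be the density in (4.6) for the closed cube $2^{m+1}Q$. The last of these cubes contains $[0,1]^d$. Let $w_0,\dots,w_j$ be proportional to $8^{-m}$ with sum one, and put

$$g_Q=\Big(1-\frac{\varepsilon_j^2}2\Big)\sum_{m=0}^jw_mh_{Q,m}\quad\text{on }\mathbb X,\qquad g_Q(\partial)=\frac{\varepsilon_j^2}2 .$$

Fix $\theta\in[0,1]^d$ and write $t_Q=1+2^j|\theta-\theta_Q|$. We claim that

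$$H(f_\theta,g_Q)\asymp\varepsilon_jt_Q^\beta,\qquad H_\lambda(f_\theta,g_Q)^2\lesssim\varepsilon_j^2\,t_Q^{3\lambda}.\tag{4.7}$$

By convexity of $H^2$ and (4.6),

$$H(f_{\theta_Q},g_Q)^2\lesssim\varepsilon_j^2+\sum_m8^{-m}4^{m\beta}\varepsilon_j^2\lesssim\varepsilon_j^2 .$$

The triangle inequality now gives

$$a_1\varepsilon_j(t_Q-1)^\beta-C\varepsilon_j\le H(f_\theta,g_Q)\le C\varepsilon_jt_Q^\beta .$$

The mass at $\partial$ gives $H(f_\theta,g_Q)\ge\varepsilon_j/\sqrt2$. Together these prove the first relation in (4.7).

For the second, take the smallest $m$ with $\theta\in2^{m+1}Q$, so that $2^m\le2t_Q$. Then $g_Q\ge a\,h_{Q,m}$ with $a=w_m/2\gtrsim t_Q^{-3}$. Splitting the integral according to whether $f_\theta>16h_{Q,m}$, we obtain

$$T(f_\theta,g_Q)\le a^{1-\lambda}\Big(T(f_\theta,h_{Q,m})+16^{\lambda-1}\int_{\{f_\theta>16g_Q\}}f_\theta\,d\mu\Big).$$

The last integral is at most $\frac{16}9H(f_\theta,g_Q)^2$. By (4.6), Lemma 1 and the first relation in (4.7),

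$$T(f_\theta,g_Q)\lesssim t_Q^{3\lambda-3}\,\varepsilon_j^2\,t_Q^{2\beta}.$$

Lemma 1 now gives the second relation.

*Step 3: the prior.* Fix $r>4+2/(\lambda-1)$ and put $b=3\lambda r/2+d+1$. Let $\Pi$ give $g_Q$, for $Q\in\mathcal D_j$, a mass $\omega_Q$ proportional to $2^{-2bj}$. These masses are summable because $2b>d$. Since $H_\lambda(f_\theta,g_{Q_j(\theta)})\lesssim\varepsilon_j$ for every $j$, assertion (1) holds.

*Step 4: the posterior.* We sum square roots, as in Walker (2004). For $l\ge1$ let

$$\mathcal N_l=\{n:\varepsilon_l^{-2}\le n<\varepsilon_{l+1}^{-2}\},\qquad Q^*=Q_l(\theta).$$

For $n\in\mathcal N_l$ define

$$Z_n=\sum_Q\Big(\frac{\omega_Q}{\omega_{Q^*}}\Big)^{1/2}\Big(\frac{H_\lambda(f_\theta,g_Q)}{\varepsilon_l}\Big)^rR_n(g_Q)^{1/2},\qquad Y_n=R_n(g_{Q^*})^{1-\lambda}.$$

Keep only the atom $g_{Q^*}$ in the denominator of the posterior. Since $n\varepsilon_l^2\le4$, we get

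$$\int\big(nH_\lambda(f_\theta,g)^2\big)^r\,\Pi_n(dg)\le4^rZ_n^2\,Y_n^{1/(\lambda-1)}.\tag{4.8}$$

On the block $\mathcal N_l$, the sequence $Y_n$ is a nonnegative submartingale, and by (4.7)

$$E_\theta Y_n=\big(1+2\lambda(\lambda-1)H_\lambda(f_\theta,g_{Q^*})^2\big)^n\lesssim1 .$$

To bound $E_\theta Z_n$, let $Q\in\mathcal D_j$ and $s=2^{l-j}$. By (4.7) and $t_Q\ge1$,

$$E_\theta R_n(g_Q)^{1/2}\le e^{-nH(f_\theta,g_Q)^2/2}\le e^{-c(st_Q)^{2\beta}}\lesssim(st_Q)^{-b}e^{-cs^{2\beta}/2}.$$

The coefficient of $R_n(g_Q)^{1/2}$ in $Z_n$ is $O(s^{b+\beta r}t_Q^{3\lambda r/2})$, and $\sum_{Q\in\mathcal D_j}t_Q^{-d-1}\lesssim1$. Therefore

$$E_\theta Z_n\lesssim\sum_{s\in\{2^i:\ i\in\mathbb Z\}}s^{\beta r}e^{-cs^{2\beta}/2}\lesssim1 .$$

On $\mathcal N_l$, the sequence $Z_n$ is a nonnegative supermartingale. All the constants above are independent of $\theta$ and $l$.

By the two maximal inequalities and (4.8), for each $x\ge1$ the following holds with $F^\infty_\theta$-probability at least $1-C/x$:

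$$\int\big(nH_\lambda(f_\theta,g)^2\big)^r\,\Pi_n(dg)\le4^rx^{2+1/(\lambda-1)}\qquad\text{for all }n\in\mathcal N_l .$$

Markov's inequality under $\Pi_n$ gives assertion (2). For assertion (3), take $x=l^2$ and note that $l\lesssim\log n$ on $\mathcal N_l$. By the Borel–Cantelli lemma, almost surely for all large $n$,

$$\Pi_n\big(g:nH_\lambda(f_\theta,g)^2\ge\log n\big)\lesssim(\log n)^{4+2/(\lambda-1)-r},$$

and the right side tends to zero. ∎

*Proof of Theorem 4.* Use the model (3.1). If $\beta<1$, failure of (C) means $d(1-\alpha)\ge2\beta$. If $\beta=1$, it means $d(1-\alpha)>2$. In both cases

$$\sum_kp_k2^{kd(1-\alpha)}=\infty .\tag{4.9}$$

Let $\Pi$ be any prior, with mean density $h$, and put

$$\Psi(\theta)=\sum_{k\ge0}2^{kd}\int_{\Gamma_{Q_k(\theta)}}h\,d\mu .$$

The sets $\Gamma_Q$ are disjoint, so $\int_{[0,1]^d}\Psi(\theta)\,d\theta\le1$. Hence $\Psi(\theta)<\infty$ for almost every $\theta$. Fix such a $\theta$.

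If $\Pi(W_\varepsilon(f_\theta))>0$ for some finite $\varepsilon$, then Lemma 4 with $z_k=2^{-kd}$ and $k_0=0$ contradicts (4.9). This proves the first assertion.

The point mass at $h$ has the same mean density as $\Pi$, so the same argument gives $H_\lambda(f_\theta,h)=\infty$. Thus

$$E_\theta\Big(\int R_1\,d\Pi\Big)^{1-\lambda}=\int f_\theta^\lambda h^{1-\lambda}d\mu=\infty .$$

The sequence $\int R_n\,d\Pi$ is a nonnegative supermartingale, and $x\mapsto x^{1-\lambda}$ is convex and decreasing. By the conditional Jensen inequality, $E_\theta(\int R_n\,d\Pi)^{1-\lambda}$ is nondecreasing in $n$, so it is infinite for every $n\ge1$.

Neither Lemma 4 nor this argument changes if the densities in the support of $\Pi$ also put mass on added points of the sample space. ∎

## References

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

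Dorronsoro, J. R. (1985). A characterization of potential spaces. *Proc. Amer. Math. Soc.* **95**, 21–31.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.* **36**, 505–510.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

John, F. and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* **14**, 415–426.

Kaji, T. (2026). The Hellinger bounds on the Kullback–Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11**.

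Nakiboğlu, B. (2019). The Rényi capacity and center. *IEEE Trans. Inform. Theory* **65**, 841–860.

Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis. In *Banach Spaces, Harmonic Analysis, and Probability Theory*, Lecture Notes in Math. **995**, 123–154. Springer, Berlin.

Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29**, 687–714.

Talagrand, M. (1990). Sample boundedness of stochastic processes under increment conditions. *Ann. Probab.* **18**, 1–49.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339–362.

Xing, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

Xing, Y. and Ranneby, B. (2008). Sufficient conditions for Bayesian consistency. Research Report 2008:6, Centre of Biostochastics, Swedish University of Agricultural Sciences.
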